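# Which Path Coding Penalties Are Tractable? A Trichotomy for Nondecreasing Length-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-convex path coding penalty of Mairal and Yu is the least cost of covering a sparsity pattern by paths of a directed acyclic graph (DAG). When a path with $k$ vertices costs $\gamma+k$, network flows compute the penalty and its proximal operator. We determine how far this tractability extends when the cost is any fixed positive nondecreasing function of $k$. The answer depends only on the subadditive envelope $h$ of the cost.

- If $h$ is also the envelope of a cost that is affine for $k\ge2$, both problems are solvable in polynomial time by weighted matching.
- For every other $h$, both problems are NP-hard, and so is approximating the penalty within some factor $1+\varepsilon$.
- If $h$ is unbounded and sublinear, approximating the penalty within any constant factor is NP-hard, and the gap to its convex relaxation is unbounded.

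The last case includes the usual group Lasso weights $\sqrt k$. For these we construct DAGs on $p$ vertices with gap $\Omega(\sqrt{\log p})$.

**Keywords:** graph sparsity, path covers, weighted matching, hardness of approximation

## 1. Introduction

Structured sparse estimation favors models whose non-zero coefficients can be covered by a few prescribed groups. Each group carries a weight, and the weights decide whether a few large groups are preferred to many small ones. They are usually chosen on statistical grounds, as a function of the group size. This paper studies the computational consequences of that choice when the groups are the paths of a graph.

Formally, let $G=(V,E)$ be a DAG with $p$ vertices and let $\mathcal G_p$ be its set of paths. A path $g$ with $|g|$ vertices has weight $\eta(|g|)$. For $S\subseteq V$, define

$$
\varphi(S)=\min_{\mathcal J\subseteq\mathcal G_p}\Big\{\sum_{g\in\mathcal J}\eta(|g|)\ :\ S\subseteq\bigcup_{g\in\mathcal J}g\Big\}.
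$$

The paths may overlap and may pass through vertices outside $S$. The penalty of a vector $w$ is $\varphi(\mathrm{Supp}(w))$. It is an instance of the block coding penalty of Huang et al. (2011).

Mairal and Yu (2013) showed that the penalty and its proximal operator reduce to minimum cost flows when the path weights are sums of arc costs. Their main example is $\eta(k)=\gamma+k$. Several natural choices are not of this form: the square-root weights of Yuan and Lin (2006), a cap on the path length, or an extra $\log k$ bits to encode the length. This leads to the question: *is the restriction to affine weights a limitation of network flows, or is it inherent in the penalty?*

Earlier work settles particular cases. Baldassarre et al. (2016) prove that group selection is hard for general group structures. They, and El Halabi and Cevher (2015), obtain tractable cases from total unimodularity. For chains in a partial order, the weights $\min(k,c)$ are those of the theorem of Greene and Kleitman (1976), which Frank (1980) treated by flows. Hardness for chains of bounded size goes back to Lonc (1991) and Shum and Trotter (1996). The closest classifications that we know concern unweighted packing problems in undirected graphs (Kirkpatrick and Hell, 1983; Loebl and Poljak, 1993).

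On the approximation side, Fukunaga et al. (2008) give a constant factor for coloring perfect graphs with concave costs. Their result applies to $\varphi$ for all concave nondecreasing weights when $G$ is transitively closed. We show that it cannot extend to general DAGs unless $\mathrm P=\mathrm{NP}$.

To summarize, we classify all positive nondecreasing length-dependent weights, for both exact computation and constant-factor approximation. Unless $\mathrm P=\mathrm{NP}$, and up to changes that leave the penalty unaffected, the only tractable departure from affine weights is a separate price for single vertices.

Section 2 gives the preliminary tools, and Section 3 presents the classification. Section 4 applies it to specific weights, and Section 5 concludes. The proofs are in the appendix.

## 2. Preliminaries

We first normalize the weights, and then state the two hardness results on which our reductions rest.

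### 2.1 Weights, Envelopes and the Convex Relaxation

A *weight function* is a nondecreasing map $\eta:\{1,2,\dots\}\to(0,\infty]$ with $\eta(1)<\infty$. It is fixed, and is not part of the input. Its *envelope* is

$$
h(k)=\min\{\eta(k_1)+\dots+\eta(k_r)\ :\ r\ge1,\ k_1+\dots+k_r=k\}.
$$

The envelope is finite, positive, nondecreasing and subadditive. Since a path can be cut into consecutive pieces, replacing $\eta$ by $h$ does not change $\varphi$. We set $h(0)=0$ and $\delta_k=h(k)-h(k-1)$. Then

$$
0\le\delta_k\le\delta_1,\qquad \delta_{k-1}+\delta_k\le h(2)\qquad(k\ge2).\tag{1}
$$

The *proximal problem* is to find, given $u\in\mathbb R^p$, a minimizer of $\frac12\|u-w\|_2^2+\varphi(\mathrm{Supp}(w))$. To *approximate $\varphi$ within $\rho$* is to output, given $G$ and $S$, a number in $[\varphi(S),\rho\,\varphi(S)]$.

The convex relaxation considered by Mairal and Yu is the norm

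$$
\psi(w)=\min_{x\ge0}\Big\{\sum_{g\in\mathcal G_p}h(|g|)\,x_g\ :\ \sum_{g\ni v}x_g\ge|w_v|\ \text{ for all }v\in V\Big\}.
$$

We write $\psi(S)$ for its value at the indicator vector of $S$. For the weights $\gamma+k$ with $\gamma\ge0$, their flow formulations give $\psi(S)=\varphi(S)$. For arbitrary weights, the greedy analysis of Chvátal (1979) gives

$$
\psi(S)\le\varphi(S)\le(1+\ln p)\,\psi(S).\tag{2}
$$

### 2.2 Two Hard Problems

**Three-dimensional matching** (Petrank, 1994). There are constants $D_0$ and $\varepsilon_0>0$ for which the following problem is NP-hard. The input is $\mathcal T\subseteq X\times Y\times Z$ with $|X|=|Y|=|Z|=n$, where each element lies in at least one and at most $D_0$ triples. One must distinguish instances with $n$ disjoint triples from instances with at most $(1-\varepsilon_0)n$ disjoint triples.

**Label cover** (Arora et al., 1998; Raz, 1998). For every $\varepsilon>0$, there are an integer $d$ and a finite set $\Sigma$ for which the following problem is NP-hard. The input is a $d$-regular bipartite graph with a map $\theta_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\theta_e$ sends the label of $u$ to the label of $v$. One must distinguish instances where all edges can be satisfied from instances where at most a fraction $\varepsilon$ can be.

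## 3. Complexity of Path Coding Penalties

We state the classification first, and then the propositions from which it follows.

### 3.1 The Classification

**Definition 1 (Quasi-Affine Envelopes).** An envelope is *quasi-affine* if it is the envelope of some weight function satisfying $\eta(k)=\gamma+ak$ for all $k\ge2$, where $\gamma\in\mathbb R$ and $a\ge0$.

These envelopes form a family with three parameters, $\eta(1)$, $\gamma$ and $a$. Each of them is bounded or satisfies $\inf_k h(k)/k>0$. For any envelope, $h(k)/k$ converges to its infimum by Fekete's lemma. The three cases below are therefore exclusive and exhaustive.

**Theorem 2 (Trichotomy).** *Let $h$ be the envelope of a fixed weight function.*

1. *If $h$ is quasi-affine, then $\varphi$ can be computed, and the proximal problem solved, with polynomially many arithmetic operations and comparisons.*
2. *If $h$ is not quasi-affine, and is bounded or satisfies $\inf_k h(k)/k>0$, then $\varphi$ can be approximated within a constant in polynomial time. For some $\varepsilon>0$, approximating it within $1+\varepsilon$ is NP-hard.*
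3. *If $h$ is unbounded and $h(k)/k\to0$, then approximating $\varphi$ within $\rho$ is NP-hard for every constant $\rho$. Moreover, $\varphi(S)/\psi(S)$ is unbounded over DAGs and nonempty sets $S$.*

*In cases 2 and 3, the proximal problem is NP-hard under Turing reductions. All hardness statements hold on DAGs whose degrees and path lengths are bounded by constants depending on $h$, and on $\rho$ in case 3.*

### 3.2 Computing the Penalty with Matchings

For $\pi\in[0,\infty]^V$, consider the problem

$$
\min_{\mathcal J\subseteq\mathcal G_p}\ \sum_{g\in\mathcal J}\eta(|g|)+\sum_{v\text{ not covered by }\mathcal J}\pi_v.\tag{3}
$$

Taking $\pi=\infty$ on $S$ and $\pi=0$ elsewhere gives $\varphi(S)$. Taking $\pi_v=u_v^2/2$ solves the proximal problem: set $w_v=u_v$ on the covered vertices and $w_v=0$ elsewhere.

**Proposition 3 (Matching Formulation).** *Let $\eta$ be a weight function that is affine for $k\ge2$. Then (3) reduces to one minimum cost perfect matching problem on at most $3p+1$ nodes.*

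The construction starts from the vertex splitting of Fulkerson (1956). A third node is added to each split vertex, forming a triangle. This allows a single vertex to be priced separately from the two ends of a longer path.

### 3.3 Obstructions to Exact Computation

All other weights are handled by one reduction. It applies whenever two increments of $h$ are related as follows.

**Definition 4 (Obstruction).** A pair of integers $(i,j)$ with $i,j\ge3$ is an *obstruction* for $h$ if

$$
\delta_i<\delta_j,\qquad \delta_{j-1}<\delta_1,\qquad \delta_i+\max(\delta_{i-1},\delta_{j-1})<h(2).
$$

The first inequality says that the cost of adding a vertex at the front of a path depends on what is attached at the back. The other two ensure that this dependence cannot be avoided by cutting the path.

**Proposition 5 (Obstructions Imply Hardness).** *If an envelope $h$ has an obstruction, then for some $\varepsilon>0$ it is NP-hard to approximate $\varphi$ within $1+\varepsilon$, even on DAGs of bounded degree and path length.*

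**Proposition 6 (Envelopes without Obstructions).** *An envelope with no obstruction is quasi-affine.*

### 3.4 Unbounded Sublinear Weights

To rule out every constant factor, we encode set cover. The difficulty is that paths can be recombined: when two paths share a vertex, the beginning of one and the end of the other form a new path.

We make recombination unprofitable by giving nearby sets very different length scales. The set cover instance is repeated along a time axis, and each set has links between its repetitions. Links at a small scale have few vertices but skip much time. Links at a large scale have many vertices but skip little time. Every scale covers repetitions at about the same unit cost, and a path benefits substantially from only one scale.

An instance $I$ of set cover is *$B$-bounded* if each set has at most $B$ elements and each element lies in at least one and at most $B$ sets. Its *girth* is that of its element–set incidence graph. We write $\mathrm{opt}(I)$ and $\mathrm{opt}_f(I)$ for its integral and fractional optima.

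**Proposition 7 (Encoding Set Cover).** *Let $h$ be an unbounded envelope with $h(k)/k\to0$, and let $B\ge2$. There are a constant $\mu>0$ and a polynomial-time algorithm with the following property. Given a $B$-bounded instance $I$ of girth greater than $2B^2$, it builds a DAG of bounded degree and path length, and a set $S$, such that*

$$
\tfrac12\mu\,\mathrm{opt}(I)\le\varphi(S)\le2\mu\,\mathrm{opt}(I),\qquad \psi(S)\le2\mu\,\mathrm{opt}_f(I).
$$

The next lemma supplies the girth condition. It is a set cover version of a known sparsification method (Nešetřil and Rödl, 1989; Kun, 2013). We include a proof because we need $B$ to be independent of the girth.

**Lemma 8 (Increasing the Girth).** *For every $D$ there is $B\ge2$ such that, for every $\ell$, the following holds for some integer $N$. A $D$-bounded instance $I$ can be transformed in deterministic polynomial time into a $B$-bounded instance $I'$ of girth greater than $\ell$, with*

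$$
\tfrac12N\,\mathrm{opt}(I)\le\mathrm{opt}(I')\le N\,\mathrm{opt}(I),\qquad \mathrm{opt}_f(I')\le N\,\mathrm{opt}_f(I).
$$

## 4. Examples and Applications

### 4.1 Modifications of the Affine Weights

Let $\gamma>0$, and start from the weights $\gamma+k$.

- **A surcharge on single vertices.** Raising $\eta(1)$ to any value in $(\gamma+1,\gamma+2]$ discourages isolated features, and the penalty remains tractable by Proposition 3. These weights are not sums of arc costs, since such sums satisfy $\eta(1)+\eta(3)=2\eta(2)$ on any DAG with a three-vertex path.
- **A cap on the length.** Forbidding paths with more than $L$ vertices gives $h(k)=k+\gamma\lceil k/L\rceil$. This is quasi-affine for $L\le2$. For $L\ge3$, the pair $(3,L+1)$ is an obstruction.
- **Encoding the length.** For $\gamma\ge1$, the function $\gamma+k+\log_2k$ is its own envelope, and $(5,4)$ is an obstruction. This lower-order term therefore already makes the proximal problem NP-hard.

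### 4.2 Square-Root Weights

Case 3 of Theorem 2 contains $\log(1+k)$ and all powers $k^\alpha$ with $0<\alpha<1$. For the square root, a more economical construction gives a quantitative gap.

**Proposition 9 (Gap for Square-Root Weights).** *Let $\eta(k)=\sqrt k$. For infinitely many $p$, there are a DAG on $p$ vertices and a nonempty set $S$ with*

$$
\varphi(S)\ge\frac{\sqrt{\log_2p}}{250}\,\psi(S).
$$

No other norm closes this gap. The unit ball of $\psi$ is the convex hull of the vectors $\xi/h(|g|)$, where $\xi\in\{-1,0,1\}^p$ is supported in a path $g$. Hence every norm that is at most the non-convex penalty on $\{-1,0,1\}^p$ is at most $\psi$ everywhere (compare Obozinski and Bach, 2012).

## 5. Conclusion

Unless $\mathrm P=\mathrm{NP}$, the nondecreasing length-dependent weights that give a tractable non-convex path coding penalty are exactly those with a quasi-affine envelope. For unbounded sublinear envelopes, even constant-factor approximation is NP-hard.

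Two questions remain open here. We have not classified weights that are not monotone. For square-root weights, the worst-case relaxation gap is $\Omega(\sqrt{\log p})$ by Proposition 9 and $O(\log p)$ by (2), and we have not determined its order.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

Write $\eta(k)=\gamma+ak$ for $k\ge2$. When $v\ne u$ is reachable from $u$, let $d(u,v)$ be the least number of arcs on a path from $u$ to $v$. Create three nodes $v^-,v^+,v^0$ for each vertex $v$, and the following edges:

- $u^+v^-$ with cost $a\,d(u,v)$, whenever $v\ne u$ is reachable from $u$;
- $v^-v^+$ with cost $\min(\pi_v,\eta(1))$;
- $v^0v^-$ and $v^0v^+$, each with cost $(\gamma+a)/2$.

Consider a matching that covers all nodes $v^-$ and $v^+$. Since $G$ is acyclic, its edges of the first kind partition $V$ into chains.

A chain consisting of one vertex $v$ must use $v^-v^+$, because $v^0$ can cover only one of these two nodes. This edge pays for leaving $v$ uncovered or for selecting the path $(v)$.

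A chain $v_1,\dots,v_r$ with $r\ge2$ uses exactly two edges of the third kind. Its total cost is

$$
\gamma+a+a\sum_l d(v_l,v_{l+1})=\eta\Big(1+\sum_l d(v_l,v_{l+1})\Big).
$$

This is the weight of a path through the chain, obtained by concatenating shortest paths. The matching thus gives a solution of (3) of no greater cost.

Conversely, take a solution of (3) and assign each covered vertex to one path containing it. The vertices assigned to a path $g$, if there are any, form a chain with $1+\sum_l d(v_l,v_{l+1})\le|g|$. By monotonicity, this chain costs at most $\eta(|g|)$ in the matching. Each uncovered vertex $v$ costs at most $\pi_v$. The two optimal values are therefore equal.

Finally, join the nodes $v^0$ into a clique of zero-cost edges, with one extra node if $p$ is odd. This gives a minimum cost perfect matching problem, which can be solved in strongly polynomial time (Edmonds, 1965; Gabow, 1990). ∎

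### A.2 Proof of Proposition 5

Let $(i,j)$ be an obstruction.

**Construction.** Given a three-dimensional matching instance, let $d_z$ be the number of triples containing $z\in Z$. The DAG consists of these blocks:

- a vertex for each $x\in X$, called a *head*;
- a vertex for each triple, called a *center*;
- a path with $i-2$ vertices for each $y\in Y$, called a *$Y$-tail*;
- $d_z-1$ paths with $j-2$ vertices for each $z\in Z$, called *$Z$-tails*.

The use of $d_z-1$ filler blocks follows Lenstra et al. (1990). The center of $(x,y,z)$ has an arc from the head of $x$. It also has arcs to the first vertices of the tail of $y$ and of all tails of $z$. Degrees and path lengths are bounded. Take $S=V$, and put

$$
P=n\,h(i)+(|\mathcal T|-n)\,h(j-1).
$$

If there are $n$ disjoint triples, cover their centers by head–center–$Y$-tail paths, and pair the remaining centers with the $Z$-tails. This shows that $\varphi(V)\le P$.

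**Normalizing a cover.** Fix any cover and any tail. Among the paths entering the tail from a center, keep one that goes farthest, and truncate the others at their centers. The rest of the tail is covered by paths lying inside it. Delete all paths inside the tail and extend the kept path to the end. If no path entered, select the tail itself instead.

By monotonicity and subadditivity, this does not increase the cost. We may thus assume that each path consists of whole blocks, and that each tail lies on exactly one path.

**Prices.** Let $\sigma=\min(h(2),\delta_j+\delta_1)$. By Definition 4 and (1), $\sigma$ exceeds both $\delta_i+\delta_{j-1}$ and $\delta_i+\delta_{i-1}$. We can therefore write $\sigma=\alpha+\beta$ with

$$
\delta_i<\alpha\le\delta_j,\qquad \delta_{j-1}<\beta\le\delta_1.
$$

Give the price $\alpha$ to each head, $\beta$ to each center, $h(i)-\sigma$ to each $Y$-tail, and $h(j-1)-\beta$ to each $Z$-tail. These prices sum to $P$. The *slack* of a path is its weight minus the prices of its blocks. The possibilities are as follows.

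| Blocks of the path | Slack |
|---|---|
| head | $\delta_1-\alpha\ge0$ |
| center | $\delta_1-\beta\ge0$ |
| head, center | $h(2)-\sigma\ge0$ |
| head, center, $Y$-tail | $0$ |
| center, $Z$-tail | $0$ |
| head, center, $Z$-tail | $\delta_j-\alpha\ge0$ |
| $Y$-tail | $\sigma-\delta_{i-1}-\delta_i>0$ |
| center, $Y$-tail | $\alpha-\delta_i>0$ |
| $Z$-tail | $\beta-\delta_{j-1}>0$ |

Let $c>0$ be the least of the last three slacks. Note that $\alpha,\beta\ge c$. Let $F$ be the number of paths of the last three kinds, plus the total number of times that heads and centers are covered beyond the first time. The cover costs at least $P+cF$.

**Extracting disjoint triples.** By discarding at most $F$ paths, we obtain vertex-disjoint paths, none of which is of the last three kinds. Suppose that the discarded paths contain $F_Y$ of the $Y$-tails and $F_z$ of the tails of $z$. Then $F_Y+\sum_zF_z\le F$.

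The remaining $Y$-tails select $n-F_Y$ triples, with distinct first coordinates and distinct second coordinates. The remaining tails of $z$ occupy $d_z-1-F_z$ of its $d_z$ centers. Hence at most $1+F_z$ selected triples contain $z$. Removing at most $\sum_zF_z$ triples leaves at least $n-F$ disjoint ones.

In a negative instance, therefore, $F\ge\varepsilon_0n$ and $\varphi(V)\ge P+c\varepsilon_0n$. Since $P\le D_0n\,h(\max(i,j))$, this is a constant relative gap. ∎

### A.3 Proof of Proposition 6

We use the following observation. If a weight function $\eta'$ satisfies $\eta'\ge h$, and each $h(k)$ is the $\eta'$-cost of some partition of $k$, then $h$ is the envelope of $\eta'$. This follows from the subadditivity of $h$.

**Case 1: $\delta_2=\delta_1$.** Here $h(2)=2\delta_1$, so the third condition of Definition 4 follows from the first. The absence of obstructions then means that, for every $j\ge3$,

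$$
\delta_{j-1}<\delta_1\quad\Longrightarrow\quad \delta_j\le\delta_i\ \text{ for all }i\ge3.
$$

If all increments equal $\delta_1$, then $h$ is linear and we are done. Otherwise, let $k_0\ge3$ be the first index with $\delta_{k_0}<\delta_1$. Then $a=\delta_{k_0+1}$ is the smallest increment, and $a<\delta_1$. By induction, $\delta_k=a$ for all $k>k_0$.

Set $\eta'(1)=h(1)$, and $\eta'(k)=h(k_0)+a(k-k_0)$ for $k\ge2$. All increments of $h$ are at least $a$, so $\eta'\ge h$. In particular, $\eta'$ is nondecreasing. Moreover, $h(k)=k\,\eta'(1)$ for $k<k_0$, and $h(k)=\eta'(k)$ for $k\ge k_0$. Thus $h$ is quasi-affine.

**Case 2: $\delta_2<\delta_1$.** Call an index $i\ge3$ *low* if $\delta_{i-1}+\delta_i<h(2)$. If $i$ is low and $\delta_i<\delta_3$, then $\delta_i+\delta_2<\delta_1+\delta_2=h(2)$, so $(i,3)$ is an obstruction. Consequently,

$$
\delta_i\ge\delta_3\quad\text{for every low }i.\tag{4}
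$$

*Suppose that no index $i\ge4$ is low.* By (1), $h(k+2)=h(k)+h(2)$ for all $k\ge2$. In particular, $3h(2)=h(6)\le2h(3)$, which gives $2\delta_3\ge h(2)$.

Set $\eta'(1)=h(1)$, and $\eta'(k)=h(2)+(k-2)\delta_3$ for $k\ge2$. Then $\eta'\ge h$, with equality for $k\le3$. Each $h(k)$ with $k\ge2$ is the cost of a partition into twos and at most one three. Thus $h$ is quasi-affine.

*Otherwise, let $i$ be the smallest low index with $i\ge4$.* We claim that $i=4$. If $i\ge5$, then $\delta_{k-1}+\delta_k=h(2)$ for $4\le k<i$. The sequence $\delta_3,\dots,\delta_{i-1}$ therefore has period two, and $\delta_i<\delta_{i-2}$. Together with (4), this gives

$$
\delta_3\le\delta_i<\delta_{i-2}\le\delta_1.
$$

Hence $i$ is even, and $\delta_{i-3}=\delta_{i-1}=\delta_3<\delta_1$. Then $(i,i-2)$ is an obstruction, a contradiction.

So $4$ is low. Put $a=\delta_3$. By (4), $2a\le\delta_3+\delta_4<h(2)<2\delta_1$. It follows that $a<\delta_1$ and $a+\delta_2<h(2)$.

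Now let $k\ge4$, and suppose that $\delta_{k-1}=a$. If $\delta_k<a$, then $k$ is low, contradicting (4). If $\delta_k>a$, then $(3,k)$ is an obstruction. By induction, $\delta_k=a$ for all $k\ge3$, so $h$ is affine for $k\ge2$. ∎

### A.4 Proof of Proposition 7

Put $K=B^2$. Both $\varphi$ and $\psi$ scale with $h$, so we may assume that $h(1)=K$. We also discard any empty sets of $I$.

**One copy of the instance.** Each element shares a set with fewer than $K$ other elements. We can therefore assign ranks in $\{1,\dots,K\}$ greedily, so that the elements of each set have distinct ranks. Similarly, we assign to each set a *type* in $\{1,\dots,T\}$, where $T=B^{2K+1}$, so that distinct sets at distance at most $2K$ in the incidence graph have different types.

Let $H$ have a vertex for each element, and two vertices $\mathrm{in}_s$ and $\mathrm{out}_s$ for each set $s$. For each $s$, add a path from $\mathrm{in}_s$ to $\mathrm{out}_s$ through the elements of $s$, in order of increasing rank. Then $H$ is acyclic, and each of its paths contains at most $K$ elements.

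*Claim. If $s$ and $s'$ have the same type, any path of $H$ from $\mathrm{in}_s$ to $\mathrm{out}_{s'}$ contains only elements of $s$.*

Such a path gives a walk $s=s_0,e_1,s_1,\dots,e_r,s_r=s'$ in the incidence graph, where the elements $e_l$ are distinct and $r\le K$. By the choice of types, $s=s'$. The girth exceeds $2K$, so the edges of this closed walk form a tree, and each is traversed an even number of times. Since $e_l$ is visited only once, $s_{l-1}=s_l$ for every $l$. This proves the claim.

**Scales.** For $i=1,\dots,T$ in turn, choose an integer $\lambda_i\ge K+2$ such that

$$
h(\lambda_i)\ge2K(1+m_1+\dots+m_{i-1}),\tag{5}
$$

and let $m_i$ be the least positive integer with $h(m_i\lambda_i)\le m_i$. The first choice is possible because $h$ is unbounded, and the second because $h(k)/k\to0$. By minimality,

$$
h(m\lambda_i)>m\quad\text{for }1\le m<m_i.\tag{6}
$$

Let $M=m_1\cdots m_T$. All these numbers depend only on $h$ and $B$.

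**The DAG.** Take copies $H_0,\dots,H_{M-1}$ of $H$. For each set $s$ of type $i$, and each $t$ with $t+M/m_i<M$, join $\mathrm{out}_s$ in $H_t$ to $\mathrm{in}_s$ in $H_{t+M/m_i}$ by a path with $\lambda_i$ new interior vertices. We call it a *link* of type $i$. The resulting graph is acyclic, with bounded degrees and path lengths. Let $S$ consist of all copies of all elements.

**Upper bounds.** For a set $s$ of type $i$, the copies of its path and its links form $M/m_i$ paths. Each has at most $m_i(\lambda_i+K+2)\le2m_i\lambda_i$ vertices, and so has weight at most $2m_i$. Thus all copies of the elements of $s$ can be covered at cost $2M$. Applying this to an optimal integral or fractional cover of $I$ gives

$$
\varphi(S)\le2M\,\mathrm{opt}(I),\qquad\psi(S)\le2M\,\mathrm{opt}_f(I).
$$

**Lower bound.** We show that, for every path $g$, the vertices of $g\cap S$ can be covered by at most $2h(|g|)$ copies of sets of $I$. Call a maximal subpath of $g$ inside one $H_t$ a *visit*.

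If $g$ has at most one visit, then $K=h(1)\le h(|g|)$ copies suffice. Otherwise, let $n_j$ be the number of links of type $j$ that $g$ traverses completely. Each of these advances the copy index by $M/m_j$, so $n_j<m_j$. Let $i$ be the largest type with $n_i\ge1$.

At most $n_i$ visits are both entered and left by links of type $i$. By the claim, each of them needs only one set. Every other visit is the first, is the last, or is adjacent to a link of smaller type. There are at most $2+2\sum_{j<i}m_j$ such visits, and each needs at most $K$ sets. By (5) and (6), the total is at most

$$
n_i+2K\Big(1+\sum_{j<i}m_j\Big)\le h(n_i\lambda_i)+h(\lambda_i)\le2h(|g|).
$$

Covering all $M$ copies of the instance requires $M\,\mathrm{opt}(I)$ copies of sets. Summing over an optimal path cover gives $M\,\mathrm{opt}(I)\le2\varphi(S)$. The proposition holds with $\mu=M$ in this normalization. ∎

### A.5 Proof of Lemma 8

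Put $c=D4^D$, $B=8Dc$ and $N=8DB^{\ell+1}$. Replace each set of $I$ by $N$ initially empty copies, and process the elements of $I$ one at a time.

Suppose that the current element lies in the sets $s_1,\dots,s_f$, where $f\le D$. A *tuple* consists of one copy of each $s_l$. *Adding* a tuple means creating a new element that belongs to exactly these copies. A *box* is a product $A_1\times\dots\times A_f$, where $A_l$ consists of at least $N/2$ copies of $s_l$. There are at most $2^{DN}$ boxes. We will add at most $cN$ tuples, so that every box contains one of them.

Call a tuple *admissible* if each of its copies has fewer than $B$ elements, and its copies are at pairwise distance greater than $\ell$ in the current incidence graph. Adding an admissible tuple preserves both the bound $B$ and girth greater than $\ell$.

As long as each original element has produced at most $cN$ tuples, the copies of any one set hold at most $DcN$ elements in total. At most $N/8$ of these copies are therefore full. A ball of radius $\ell$ has at most $B^{\ell+1}$ nodes, so the previously chosen coordinates of a tuple exclude at most $DB^{\ell+1}=N/8$ further copies. Choosing coordinates in turn, we find at least $(N/4)^f$ admissible tuples in every box.

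There are $N^f$ tuples in all. By averaging, some admissible tuple lies in at least a fraction $4^{-D}$ of the boxes not yet hit. We find one by enumeration and add it. Since

$$
2^{DN}(1-4^{-D})^{cN}\le(2/e)^{DN}<1,
$$

at most $cN$ additions hit all boxes. As $N$ is constant, the whole procedure takes polynomial time.

Giving each copy the value of its original set proves both upper bounds. For the lower bound, take a cover of $I'$, and call an original set *heavy* if more than $N/2$ of its copies are selected. If some element of $I$ lay in no heavy set, the unselected copies of its sets would form a box. That box contains an added tuple, whose element would be uncovered. So the heavy sets cover $I$, and $\mathrm{opt}(I')\ge\frac12N\,\mathrm{opt}(I)$. ∎

### A.6 Proof of Theorem 2

**Case 1.** Weight functions with the same envelope define the same penalty, so this follows from Proposition 3.

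**Case 2.** Hardness follows from Propositions 5 and 6. If $h$ is bounded, then $\varphi$ is within a constant factor of the penalty with weights identically one, to which case 1 applies. If $a=\inf_kh(k)/k>0$, then $a|S|\le\varphi(S)\le h(1)|S|$.

**Case 3.** For every $C$, there is $D$ such that $D$-bounded set cover is NP-hard to approximate within $C$. We recall the argument, which goes back to Lund and Yannakakis (1994).

Take a label cover instance on $n$ vertices with $\varepsilon<1/(32C^2)$. The elements are the pairs $(e,z)$, where $e$ is an edge and $z\in\{0,1\}^\Sigma$. There is one set for each vertex and each label $b$:

- for a left vertex, it contains the $(e,z)$ with $e$ incident to the vertex and $z(\theta_e(b))=0$;
- for a right vertex, it contains the $(e,z)$ with $e$ incident to the vertex and $z(b)=1$.

This instance is $D$-bounded for a constant $D$. A labeling that satisfies all edges gives a cover of size $n$.

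Conversely, a cover assigns a list of labels to each vertex. The two lists of every edge $e$ contain a satisfying pair. Otherwise, $(e,z)$ would be uncovered when $z$ is the indicator of the image of the left list under $\theta_e$. If the cover has size at most $Cn$, then at most $n/4$ lists are longer than $4C$. By regularity, these vertices meet at most half of the edges. Choosing labels at random from the lists satisfies an expected fraction of at least $1/(32C^2)>\varepsilon$ of the edges. This proves the hardness of set cover.

Now apply Lemma 8 with $\ell=2B^2$, followed by Proposition 7. For any $D$-bounded instance $I$, we obtain

$$
\tfrac14\mu N\,\mathrm{opt}(I)\le\varphi(S)\le2\mu N\,\mathrm{opt}(I),\qquad\psi(S)\le2\mu N\,\mathrm{opt}_f(I).
$$

Taking $C>8\rho$ shows that approximating $\varphi$ within $\rho$ is NP-hard.

For the relaxation gap, take $2r$ sets and, for every choice of $r$ of them, one element lying in exactly those sets. Then $\mathrm{opt}(I)=r+1$ and $\mathrm{opt}_f(I)\le2$. Hence $\varphi(S)/\psi(S)\ge(r+1)/16$, and $r$ is arbitrary.

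**The proximal problem.** Let $A\subseteq V$ and $v\notin A$. On $A$, set $u$ equal to a constant $U$ with $U^2/2>h(1)$. Set $u_v=\tau>0$, and $u=0$ elsewhere.

Every minimizer has support $A$ or $A\cup\{v\}$, because adding a vertex raises $\varphi$ by at most $h(1)$. Let $\Delta=\varphi(A\cup\{v\})-\varphi(A)$. The support contains $v$ if $\tau^2/2>\Delta$, and does not if $\tau^2/2<\Delta$. Bisection thus finds $\Delta$ to accuracy $\varepsilon/p$ with $O(\log(p/\varepsilon))$ proximal computations.

Adding the vertices of $S$ one at a time gives $\varphi(S)$ to accuracy $\varepsilon$. Since $\varphi(S)\ge h(1)$ for nonempty $S$, this approximates $\varphi$ within any fixed factor greater than one. The proximal problem is therefore NP-hard in cases 2 and 3. ∎

### A.7 Proof of Proposition 9

**Construction.** Let $T\ge2$ be even, and put $r=T2^{T+1}$, $q=r^2$ and $n=q^T$. Create a *station* $(t,i)$ for each position $0\le t<n$ and each type $1\le i\le T$. Whenever $t+q^{T-i}<n$, join $(t,i)$ to $(t+q^{T-i},i)$ by a *link* of type $i$, which is a path with $q^{i-1}$ arcs. The links of type $i$ form $q^{T-i}$ paths, called *tracks*. Each has $q^i$ stations and at most $q^{2i-1}$ vertices.

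Independently for each $t$, choose a uniformly random set $I_t$ of $T/2$ types. Merge the stations $(t,i)$ with $i\in I_t$ into one vertex $v_t$, and let $S=\{v_0,\dots,v_{n-1}\}$. Positions increase along links, so the graph is acyclic. It has $p\le q^{2T}$ vertices, which gives

$$
\log_2p\le4T(T+1+\log_2T)\le8T^2.
$$

The tracks of each type have total weight at most $n/r$, and each $v_t$ lies on $T/2$ tracks. Giving every track the value $2/T$ shows that $\psi(S)\le2n/r$.

**From paths to segments.** Divide each track into *segments* of $r$ consecutive stations. There are $Tn/r$ segments, and they do not depend on the sets $I_t$. A family of segments *serves* $t$ if it contains a station $(t,i)$ with $i\in I_t$.

Consider a path $g$ of weight $C=\sqrt{|g|}\ge1$ that traverses $n_i$ complete links of type $i$. Counting positions and arcs gives

$$
n_i\le q^i,\qquad n_i\le C^2/q^{i-1}.
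$$

Choose $k$ with $q^{k-1}\le C<q^k$, and set $n_k=0$ if $k>T$. Then

$$
\sum_{i<k}n_i\le2q^{k-1}\le2C,\qquad \sum_{i>k}n_i\le\frac{2C^2}{q^k}\le2C,\qquad n_k\le\sqrt{q^k\cdot\frac{C^2}{q^{k-1}}}=Cr.
$$

Delete from $g$ the arcs and interior vertices of all incomplete links and all links of type other than $k$. At most $4C+1\le5C$ pieces remain. Each piece is a single vertex or a stretch of one track of type $k$. For a piece with $\nu$ links, at most $\nu/r+2$ segments serve all $t$ for which $v_t$ lies on the piece.

Thus $11C$ segments suffice for $g$. It follows that some family of at most $11\varphi(S)$ segments serves every position.

**No small family serves every position.** Fix a family of at most $Tn/(4r)$ segments. It contains at most $Tn/4$ stations. Hence at least $n/2$ positions have at most $T/2$ of their stations in the family. Each of these positions is unserved with probability at least $2^{-T}$, independently of the others. The family serves all positions with probability at most

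$$
\exp(-n/2^{T+1})=\exp(-Tn/r).
$$

There are at most $2^{Tn/r}$ families. So for some choice of the sets $I_t$, no such family serves all positions. For that choice, $11\varphi(S)>Tn/(4r)$, and therefore

$$
\frac{\varphi(S)}{\psi(S)}\ge\frac T{88}\ge\frac{\sqrt{\log_2p}}{250}.
$$

Since $p\ge n$ grows with $T$, this gives infinitely many values of $p$. ∎
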